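# The Optimal Number of Dual Oracle Calls for Non-Convex Uniformly Concave Saddle Point Problems with Unrestricted Primal Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alkousa, Gasnikov, Dvurechensky, Sadiev and Razouk gave a nested scheme for saddle point problems that are non-convex in $x$ and uniformly concave in $y$, with degree $q$ and constant $\sigma$. We determine how far its dual cost can be reduced by guarantees that depend neither on the dimension nor on the smoothness constants in $x$. We assume that $\nabla_xF$ and $\nabla_y^pF$ are $\nu$-Hölder in $y$ with constants $L_{xy}$ and $L_{yy}$, and that $q\ge\max\{2,p+\nu\}$. Evaluations of $\nabla_xF$ are free, and the inner solution at the starting point is given. For small $\varepsilon$, and for $L_{yy}$ above a threshold independent of $\varepsilon$, we find up to constant factors how many exact inner maximizations, or how many $p$-th order dual calls, are needed to reach an $\varepsilon$-stationary point. For $q=p+\nu$ and initial gap $\Delta$, these numbers are
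$$\Theta\left(\frac{L_{xy}^{q/\nu}\Delta}{\sigma\varepsilon^{q/\nu}}\right)\qquad\text{and}\qquad\Theta\left(\frac{L_{xy}^{q/\nu}\Delta}{\sigma\varepsilon^{q/\nu}}\Big(\frac{L_{yy}}{\sigma}\Big)^{\frac{2}{3q-2}}\right).$$
The lower bounds hold for all randomized methods. The hard problems have exponentially large dimension, and their curvature in $x$ grows as $\varepsilon\to0$.

**Keywords:** saddle point problem, non-convex optimization, uniformly convex function, lower complexity bound, higher-order oracle.

## 1. Introduction

Saddle point problems that are non-convex in the minimized variable $x$ and concave in the maximized variable $y$ arise in robust optimization, adversarial training and game theory. They are often solved by nested schemes, in which each step in $x$ requires a maximization in $y$. This maximization can be expensive, especially when it uses higher-order derivatives, so its cost deserves a separate estimate.

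Much is known for jointly $L$-smooth objectives. Under $\sigma$-strong concavity, first-order lower bounds of order $\sqrt{L/\sigma}\,L\Delta\varepsilon^{-2}$ were proved in [2, 3], and full Hessian oracles are treated in [4]. Under plain concavity on a bounded dual set, the optimal deterministic order for Moreau envelope stationarity is $\varepsilon^{-3}$ [5], see also [6]. For a single uniformly concave maximization, the restarted methods of [7] are complemented by the lower bounds of [8, 9].

The non-convex uniformly concave case was studied by Alkousa et al. [1]. Let $L_{xx}$ and $L_{xy}$ be the $\nu$-Hölder constants of $\nabla_xF$ in $x$ and in $y$. Let $L_{yx}$ and $L_{yy}$ be those of $\nabla_y^pF$, and let $D_0$ be the diameter of the primal set. Their scheme makes the norm of a gradient mapping at most $\varepsilon$ after
$$\mathcal O\left(\Big(\frac{L_{xy}^{q/\nu}}{\sigma}+L_{xx}^{q/\nu-1}D_0^{q-\nu-1}\Big)\frac{\Delta}{\varepsilon^{q/\nu}}\right)\tag{1}$$
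outer iterations. (The accuracy parameter of [1] is our $\varepsilon^2$.) For $q=p+\nu$, each iteration costs
$$\widetilde{\mathcal O}\Big(\big(\max\{L_{yx},L_{yy}\}/\sigma\big)^{2/(3q-2)}\Big)\tag{2}$$
higher-order calls. The exponent $q/\nu$ can be arbitrarily large, and every inner problem is paid for in full. To our knowledge, no published lower bound shows that either feature is necessary for $q>2$.

We count only the dual work and assume that the first inner solution is given. Then the second summand in (1), the constant $L_{yx}$ and the logarithm in (2) can all be deleted (Theorem 2). Our main result is that the remaining product is optimal up to a constant factor when $\varepsilon$ is small and $L_{yy}/\sigma$ exceeds a constant (Theorem 1). This holds for randomized methods that know the whole map $\nabla_xF$. If such a method may also solve inner problems exactly, the first summand in (1) is still necessary. Both theorems cover $q>p+\nu$ as well, with a threshold on $L_{yy}$ that involves $\Delta$.

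The lower bound concerns guarantees that are uniform in the dimension, in $L_{xx}$ and in $L_{yx}$. It does not exclude a smaller exponent when these are fixed and $\varepsilon\to0$. Stationarity is measured by the residual in Definition 2.

The main difficulty is specific to $q>2$. Suppose that each stage of a hard problem leaves a displacement $b$ in a new dual coordinate. After $n$ stages the total displacement is $b\sqrt n$, and uniform convexity charges order $\sigma b^qn^{q/2}$ for it. A matching bound can afford only $\sigma b^qn$. We therefore hide a path in a tree and encode it at all dyadic scales, so that $n$ stages move the dual point by only $\mathcal O(bn^{1/q})$.

Several ingredients have earlier sources. Hidden paths are used in stationarity lower bounds in [10, 11]. The multiscale encoding is in the spirit of Whitney's example [12] and Assouad's embedding [13]. Inserting an inner chain into each outer stage follows [2, 3]. Our inner chain is a locally smoothed maximum of Nemirovski type [14], and smoothing it with a product kernel on a cube is an idea of [8].

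Section 2 states the problem and four auxiliary facts. Section 3 constructs the hard problem and proves both bounds. Section 4 concludes.

## 2. Preliminaries and Problem Statement

### Problem Formulation and Assumptions

Consider
$$\min_{x\in\mathcal X}\max_{y\in\mathbb R^{n_y}}\{F(x,y)-h(y)+r(x)\}.\tag{3}$$
The set $\mathcal X\subset\mathbb R^{n_x}$ is convex and compact. The function $r$ is closed, convex, finite on $\mathcal X$ and $+\infty$ elsewhere. The functions $F$ and $h$ are continuously differentiable, and $F(x,\cdot)$ is concave for $x\in\mathcal X$. Unmarked norms are Euclidean or the induced operator norms.

Fix an integer $p\ge1$ and $\nu\in(0,1]$. Put $s=p+\nu$ and let $q\ge\max\{2,s\}$. For all $x\in\mathcal X$ and all $y,y'$ we assume
$$h(y')\ge h(y)+\langle\nabla h(y),y'-y\rangle+\frac\sigma q\|y'-y\|^q,\tag{4}$$
$$\|\nabla_xF(x,y)-\nabla_xF(x,y')\|\le L_{xy}\|y-y'\|^\nu,\tag{5}$$
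$$\|\nabla_y^pF(x,y)-\nabla_y^pF(x,y')\|\le L_{yy}\|y-y'\|^\nu.\tag{6}$$
Write $\widehat S=F-h$ and $g(x)=\max_y\widehat S(x,y)$, and let $y^*(x)$ be the unique maximizer.

**Definition 1.** The class $\mathcal P=\mathcal P(\sigma,L_{xy},L_{yy},\Delta)$ consists of all such problems, in all dimensions, together with a point $x_0\in\mathcal X$ satisfying $(g+r)(x_0)-\min(g+r)\le\Delta$.

**Definition 2.** The *residual* at $x\in\mathcal X$ is $\operatorname{dist}\big(0,\nabla_xF(x,y^*(x))+\partial r(x)\big)$. A point is *$\varepsilon$-stationary* if its residual is at most $\varepsilon$.

**Remark 1.** The criterion of [1] is $\|M(x-x^+)\|\le\varepsilon$, where $x^+$ is a proximal gradient step with parameter $M$. In the Euclidean setup, if $\nabla g$ is $M$-Lipschitz, this makes $x^+$ a $2\varepsilon$-stationary point. A lower bound for all methods cannot allow arbitrary $M$, because $M=\varepsilon/D_0$ always satisfies the criterion.

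**Definition 3.** A *method* is given the class parameters, $\mathcal X$, $r$, $h$, the map $\nabla_xF$, and the pair $(x_0,y^*(x_0))$. It may use randomness and unlimited computation. It obtains further information by queries of two kinds, both with $x\in\mathcal X$:

1. A *dual call* at $(x,y)$ returns $F(x,y),\nabla_yF(x,y),\dots,\nabla_y^pF(x,y)$.
2. An *exact maximization* at $x$ returns $y^*(x)$ and $g(x)$.

Our bounds are expressed through
$$b=\Big(\frac{\varepsilon}{L_{xy}}\Big)^{1/\nu},\qquad\delta=\sigma b^q,\qquad\kappa=\frac{L_{yy}b^s}{\delta}.\tag{7}$$
For $q=s$ we have $\kappa=L_{yy}/\sigma$. The letters $c,C$ denote positive constants depending only on $p,\nu,q$, and $C_j$ may also depend on $j$.

### Necessary Auxiliary Statements

The first statement is established in the proof of [1, Lemma 1]. That part of the proof uses no bound on $L_{xx}$.

**Lemma 1.** For $x,x'\in\mathcal X$ we have $\nabla g(x)=\nabla_xF(x,y^*(x))$ and
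$$\|y^*(x)-y^*(x')\|^{q-\nu}\le\frac{qL_{xy}}{\sigma}\|x-x'\|.$$

**Lemma 2** ([15, 16]). Let $\phi$ be convex, with $\nabla^p\phi$ being $\nu$-Hölder with constant $L$. Let $h$ be known, convex and differentiable. Given a point within distance $R$ of a minimizer of $\phi+h$, one can reach accuracy $\beta$ in function value with $\mathcal O\big(1+(LR^s/\beta)^{2/(3s-2)}\big)$ evaluations of $\phi,\dots,\nabla^p\phi$.

**Proof.** For $s<2$ this is the bound for the composite fast gradient method of [15].

For $s\ge2$, Theorem 1 of [16] gives this number of iterations, provided that for each $y$ one can produce $y^+$ with
$$\|\nabla(\phi+h)(y^+)+\lambda(y^+-y)\|\le\tfrac\lambda2\|y^+-y\|,\qquad\lambda=2L\|y^+-y\|^{s-2}.$$
Let $\phi_y$ be the Taylor polynomial of degree $p$ at $y$, and let $y^+$ minimize $\phi_y+h+\frac{2L}s\|\cdot-y\|^s$. The left-hand side then equals $\|\nabla\phi(y^+)-\nabla\phi_y(y^+)\|\le L\|y^+-y\|^{s-1}$, as required. Each iteration uses two evaluations. ∎

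Fix an even function $\varphi\in C_c^\infty(-1,1)$ with $\int\varphi^2=1$. For $A\in\mathbb R^n$ and $\gamma>0$ put
$$\mathcal M_\gamma(A)=\mathbb E\max_\alpha(A_\alpha+\gamma Z_\alpha),$$
where the $Z_\alpha$ are independent with density $\varphi^2$.

**Lemma 3.** The function $\mathcal M_\gamma$ is smooth and convex, its gradient is a probability vector, and $0\le\mathcal M_\gamma(A)-\max_\alpha A_\alpha\le\gamma$. Arguments more than $2\gamma$ below the maximum can be deleted without changing $\mathcal M_\gamma$ near $A$. For $j\ge1$ we have $\|\nabla^j\mathcal M_\gamma\|\le C_j\gamma^{1-j}$, independently of $n$.

**Proof.** Only the last claim is not immediate from the definition. By scaling take $\gamma=1$, and let $\Phi=\varphi^{\otimes n}$. For a unit vector $e$,
$$\partial_e^j\mathcal M_1=(\partial_e\max)*\partial_e^{j-1}(\Phi^2),\qquad|\partial_e\max|\le1.$$
By the Leibniz rule and the Cauchy–Schwarz inequality, it suffices to bound $\|\partial_e^i\Phi\|_{L^2}$ for $i<j$.

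Plancherel's theorem gives $\|\partial_e^i\Phi\|_{L^2}^2=\mathbb E\langle e,Y\rangle^{2i}$, where the $Y_\alpha$ are independent with the even density $|\widehat\varphi|^2$. This density has all moments. Only even powers survive in the expansion, so the expectation is at most $(2i)!\,\mathbb EY_1^{2i}$. ∎

**Lemma 4.** Let $b_k=2^{k/q}$ and $H(w)=\frac14\|w\|^2+(\|w\|-2)_+^{2q}$. The function
$$h(y^0,\dots,y^K,z)=H(z)+\sum_{k=0}^K2^kH(y^k/b_k)\tag{8}$$
satisfies (4) with a constant $c$ independent of $K$ and of the block dimensions.

**Proof.** Computing the radial and tangential eigenvalues gives $\nabla^2H(w)\succeq c(1+\|w\|^{2q-2})I$. For $t\in[0,\frac12]$ we have $\|w+td\|\ge\|d\|/8$ outside a set of measure at most $\frac14$. Hence the Bregman divergence of $H$ along a displacement $d$ is at least $c\max\{\|d\|^2,\|d\|^{2q}\}$.

Let $B$ be the Bregman divergence of $h$ between two distinct points, and let $d_k$ be the distances between their blocks. We treat $z$ as a second block with $k=0$. If $q=2$, then $B\ge\frac14\sum d_k^2$. If $q>2$, then
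$$d_k\le CB^{1/q}\min\big\{(2^k/B)^{1/q-1/2},\,(2^k/B)^{1/(2q)}\big\}.$$
Summing two geometric series gives $\sum d_k\le CB^{1/q}$. ∎

## 3. Used Constructions and The Complexity Bounds

We first build a normalized problem with $T=2^K$ stages of $N$ steps each, where $K,N\ge1$. It also depends on a large integer $W$ and a sufficiently small absolute constant $\eta\le1/16$. Constants in $\mathcal O(\eta)$, and those in Lemma 5, do not depend on $\eta$.

The unknown data are independent labels $\omega_{ij}$, uniform on $\{1,\dots,W\}$, for $0\le i<T$ and $1\le j\le N$. We order them lexicographically.

### Construction for the outer minimization problem

Let $V$ be the vertex set of the complete $W$-ary tree of depth $T$. Write $|u|$ for the depth of $u$ and $u^-$ for its parent. Let $u[j]$ be the ancestor of $u$ at depth $j$, or the root if $j<0$. Every vertex counts as its own ancestor.

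The *hidden path* starts at the root $\theta_0$, and $\theta_{i+1}$ is child number $\omega_{iN}$ of $\theta_i$. Put
$$m(v)=\max\{i:\theta_i\text{ is an ancestor of }v\}.$$
This function is 1-Lipschitz in the tree distance.

Let $\Sigma\subset\mathbb R^V$ be the probability simplex, with vertices $e_u$. Define linear maps $\Pi_0,\dots,\Pi_K$ by $\Pi_0=I$ and, for $k\ge1$,
$$\Pi_ke_u=(1-\tau)e_{u[2^k(j-1)]}+\tau e_{u[2^kj]}\quad\text{if }|u|=2^k(j+\tau),\ j\in\mathbb Z,\ \tau\in[0,1].$$
When $2^k$ divides $|u|$, the two representations give the same vector. Each $\Pi_k$ maps $\Sigma$ into itself and moves mass only to ancestors.

For an edge $(v^-,v)$, both $\Pi_ke_{v^-}$ and $\Pi_ke_v$ are supported on a set $E_k$ of at most two ancestors of $v$, within distance $2^{k+1}$ of $v$. Moreover $E_K=\{\theta_0\}$ and
$$\|\Pi_k(e_v-e_{v^-})\|\le2^{1-k}.\tag{9}$$

Fix the following smooth functions:

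- $\chi$ is nondecreasing, equals $0$ on $(-\infty,\frac15]$ and equals $1$ on $[\frac13,\infty)$.
- $\psi$ is positive, with $\psi(t)=t$ for $t\ge1$.
- $\zeta(w)$ is radial, equals $1$ for $\|w\|\le3$ and equals $0$ for $\|w\|\ge4$.

For $w\in\mathbb R^V$ put
$$\Lambda_v(w)=\frac{\zeta(w)\chi(w_v)}{\psi\big(\sum_u\chi(w_u)\big)}.$$
Now let $w=(w^0,\dots,w^K)$ with $w^k\in\mathbb R^V$. Write $t_i=w^0_{\theta_i}$ and $t_{-1}=0$. Let $[\cdot]_k$ denote truncation to $[-2^{k+2},2^{k+2}]$, and define
$$P(w)=\sum_{k=0}^{K-1}\sum_{u,v}\Lambda_u(w^k)\Lambda_v(w^{k+1})[m(u)-m(v)]_k+\sum_{i=0}^T\Lambda_{\theta_i}(w^0)(1-t_i-2t_{i-1}).\tag{10}$$
The next lemma shows that $P$ measures progress along the hidden path.

**Lemma 5.** (i) We can write $P=\sum_{k<K}2^kP_k(w^k,w^{k+1})$ with $\|\nabla^jP_k\|\le C_j$ for all $j\ge0$. Moreover,
$$|P|\le CT,\qquad\|\nabla_{w^k}P\|\le C2^k,\qquad|\nabla^2P(w)[d,d]|\le C\sum_{k:\|w^k\|\le4}2^k\|d^k\|^2.\tag{11}$$

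(ii) Let $\xi=e_v-e_{v^-}$ and $\pi_\tau=e_{v^-}+\tau\xi$ with $\tau\in[0,1]$. Suppose that $\|w^k-\Pi_k\pi_\tau\|\le\beta<\frac1{10}$ for all $k$. The derivative $P'$ of $P$ at $w$ in the direction $(\Pi_k\xi)_k$ satisfies:

- (a) $P'\ge1-C\beta$ if $v$ lies on the hidden path;
- (b) $P'\le1+C\beta$ if only $v^-$ lies on it and $\tau\le\frac45$;
- (c) $P'\le C\beta$ in all other cases.

**Proof.** (i) A vector of norm at most $4$ has at most $400$ coordinates that are at least $\frac15$. On all its other coordinates $\chi$ vanishes locally. Hence $\sum_v\|\nabla^j\Lambda_v\|\le C_j$ everywhere.

Include the last sum of (10) in $P_0$. Its affine factors are bounded on the support of $\zeta$, so the Leibniz rule gives the bounds on $P_k$. Each term of (10) vanishes locally when one of its blocks has norm greater than $4$. This gives (11).

(ii) Within distance $\frac1{10}$ of $\Pi_k\pi_\tau$, coordinates outside $E_k$ are below $\frac15$, and some coordinate exceeds $\frac13$. There $\Lambda$ is a probability vector supported on $E_k$.

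Vertices of $E_k$ and $E_{k+1}$ are within distance $2^{k+2}$ of each other, so the truncations are inactive. The first sum in (10) telescopes, and $m(\theta_0)=0$. Thus near $w$ the function $P$ equals
$$P_*(w^0)=\sum_u\Lambda_u(w^0)m(u)+\sum_i\Lambda_{\theta_i}(w^0)(1-t_i-2t_{i-1}).$$
Subtracting the constant $m(v)$ shows that $\|\nabla^2P_*\|\le C$ within distance $\frac1{10}$ of $\pi_\tau$. Therefore $|P'-\frac d{d\tau}P_*(\pi_\tau)|\le C\beta$.

If $v=\theta_{i+1}$, then $P_*(\pi_\tau)=i+\tau$. If $v^-=\theta_i$ and $v$ is off the path, then
$$P_*(\pi_\tau)=i+\tau\,\frac{\chi(1-\tau)}{\chi(\tau)+\chi(1-\tau)}.$$
The fraction is nonincreasing, is at most $1$, and vanishes for $\tau\ge\frac45$. If both ends of the edge are off the path, then $P_*(\pi_\tau)$ is constant. ∎

### Construction for the inner maximization problem

Fix smooth convex radial functions $U,Q\ge0$ with the following properties:

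- $U(w)=\frac14\|w\|^2$ for $\|w\|\le5$.
- $Q(w)=0$ for $\|w\|\le2$, $\nabla^2Q(w)\succeq I$ for $3\le\|w\|\le4$, and $Q(w)\ge\|w\|$ for $\|w\|\ge4$.

We take both radial profiles affine for large radii. Then their derivatives of every positive order are bounded independently of the dimension.

Let $z$ have coordinates $(i,j,l)$ with $0\le i<T$, $1\le j<N$ and $1\le l\le W$. Write $z_{ij}$ for the coordinate $(i,j,\omega_{ij})$. Thus the label $\omega_{ij}$ *selects* $z_{ij}$ if $j<N$, and $t_{i+1}$ if $j=N$. Put
$$\begin{aligned}A_0&=3\eta^{-1}\sqrt N\,Q(w^0,z),\\A_{ij}&=16t_i+\eta^{-1}\sqrt N\,z_{ij}-1-j/N\qquad(j<N),\\A_{iN}&=16t_i+15t_{i+1}-2,\end{aligned}$$
and let $\Gamma(w^0,z)=\mathcal M_{1/(8N)}(A)$.

The function $\Gamma$ is convex, because $\mathcal M_\gamma$ is convex and nondecreasing in each argument. Each $t_i$ occurs in at most $N+1$ of the $A_{ij}$, so $\|\nabla^jA\|\le C_j\sqrt N$ for $j\ge1$. Lemma 3 and the chain rule give
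$$\|\nabla^j\Gamma\|\le C_jN^{(3j-2)/2},\qquad j\ge1.\tag{12}$$

### The Hard Problem

Let $a_k=2^{k(1-\nu/q)}$. Let $\bar\Pi$ be the linear map sending $e_u$ to the indicator of the non-root ancestors of $u$. Define
$$X\pi=(a_0\Pi_0\pi,\dots,a_K\Pi_K\pi,\bar\Pi\pi),\qquad\mathcal X=X\Sigma,\qquad x_0=Xe_{\theta_0}.$$
Since $a_0\Pi_0=I$, the set $\mathcal X$ is a simplex. By (9) and $\nu/q\le\frac12$,
$$\|X(e_v-e_{v^-})\|\le C,\qquad\operatorname{diam}\mathcal X\le CT^{1-\nu/q}.\tag{13}$$

For $x=(x^0,\dots,x^K,\bar x)$ put $\pi^k=x^k/a_k$ and
$$\ell(x)=\sum_u|u|\,x^0_u,\qquad J(x)=2\ell(x)-2\|\bar x\|^2+\|x^0\|^2-1.$$
The tree distance is $\operatorname{dist}(u,v)=\|\bar\Pi e_u-\bar\Pi e_v\|^2$. Hence, for $\pi\in\Sigma$,
$$J(X\pi)=\sum_{u,v}\pi_u\pi_v\big(\operatorname{dist}(u,v)-1\big)_+.\tag{14}$$

The dual variable is $y=(y^0,\dots,y^K,z)$, and we write $w^k=y^k/b_k$. Take $h$ from (8), let $r=0$ on $\mathcal X$, and set
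$$\begin{aligned}F(x,y)={}&\sum_{k=0}^K2^k\Big(\zeta(w^k)\langle\pi^k,w^k\rangle-\tfrac12\|\pi^k\|^2-U(w^k)-C_QQ(w^k)\Big)\\&-\eta\big(4P(w)+\Gamma(w^0,z)\big)+\tfrac32\eta\,\ell(x)+\mu J(x).\end{aligned}\tag{15}$$
The constant $C_Q$ and the weight $\mu=\mathcal O(K)$ are chosen below. The labels enter only through $P$ and $\Gamma$. In particular, $\nabla_xF$, $h$ and $\mathcal X$ do not depend on them.

**Lemma 6.** For $x\in\mathcal X$ the function $F(x,\cdot)$ is concave. Conditions (5) and (6) hold with constants $C$ and $C\big(N^{(3s-2)/2}+T^{1-s/q}\big)$, respectively. Also $\|\nabla_x^2F\|\le1+4\mu$.

**Proof.** Since $\|\pi^k\|\le1$, the Hessian of $\zeta(w^k)\langle\pi^k,w^k\rangle$ in $w^k$ is bounded. It vanishes unless $3\le\|w^k\|\le4$. Choose $C_Q$ to be a bound on it. By (11), for small $\eta$ the terms $2^kU(w^k)$ dominate the Hessian of $4\eta P$. Since $\Gamma$ is convex, concavity follows.

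The part of $\nabla_{x^k}F$ that depends on $y$ is $b_k^\nu\zeta(w^k)w^k$. Under a displacement $d$ of $y$, it changes by at most $Cb_k^\nu\min\{1,\|d^k\|/b_k\}$. For $\nu=1$, summing squares gives (5). For $\nu<1$, it follows from
$$\sum_kb_k^\nu\min\{1,\|d\|/b_k\}\le C\|d\|^\nu.$$

Interpolating (12) between orders $p$ and $p+1$ shows that $\Gamma$ contributes at most $CN^{(3s-2)/2}$ to (6). The other terms of scale $k$ equal $2^k$ times a function of $(w^k,w^{k+1})$ with bounded derivatives of positive order. Under a displacement $d$ of $y$, their $p$-th derivative along a unit vector $e$ changes by at most $Cb_k^{q-s}\hat d_k^{\,\nu}\hat e_k^{\,p}$. Here a hat denotes the joint norm of blocks $k$ and $k+1$.

If $q>s$, we use $\sum_kb_k^{q-s}\le CT^{1-s/q}$. If $q=s$, then $s\ge2$, and Hölder's inequality gives
$$\sum_k\hat d_k^{\,\nu}\hat e_k^{\,p}\le\|\hat d\|_s^\nu\|\hat e\|_s^p\le C\|d\|^\nu.$$
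This proves (6). Finally, $2^k/a_k^2\le1$ and $\|\nabla^2J\|\le4$. ∎

Write $\lambda_0$ and $\lambda_{ij}$ for the partial derivatives of $\mathcal M_{1/(8N)}$ at $A$. They form a probability vector.

**Lemma 7.** For $x\in\mathcal X$, at the point $y^*(x)$ we have $A_0=0$, $z\le0$, and
$$\|w^k-\pi^k\|=\mathcal O(\eta)\ \text{ for all }k,\qquad\sum_{i}\sum_{j<N}\lambda_{ij}=\mathcal O(\eta).$$
Moreover, $g(x_0)-\min_{\mathcal X}g\le CT$.

**Proof.** Let $\widetilde\Gamma$ be $\Gamma$ with $A_0$ replaced by $0$, and put
$$\widetilde S(w,z)=-\sum_k2^{k-1}\|w^k-\pi^k\|^2-\tfrac14\|z\|^2-\eta(4P+\widetilde\Gamma).$$
Let $G$ be the open set where $\|(w^0,z)\|<2$ and all $\|w^k\|<2$. On $G$ we have $\widehat S=\widetilde S+\frac32\eta\ell+\mu J$.

By (11), $\widetilde S$ is strongly concave. At its maximizer the unselected coordinates of $z$ vanish, and
$$2^k(w^k-\pi^k)=-\eta\nabla_{w^k}(4P+\widetilde\Gamma),\qquad z_{ij}=-2\sqrt N\lambda_{ij},\tag{16}$$
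with the weights computed for $\widetilde\Gamma$. Since $\|\nabla_{w^0}\widetilde\Gamma\|\le31$, (11) gives $\|w^k-\pi^k\|=\mathcal O(\eta)$.

If $j<N$ and $\lambda_{ij}>0$, Lemma 3 gives $A_{ij}\ge-\frac1{4N}$. Thus $16t_i-2N\lambda_{ij}/\eta\ge1$. It follows that $t_i\ge\frac1{16}$ and
$$\lambda_{ij}\le8\eta t_i/N\le128\eta t_i^2/N.$$
Consequently $\sum_i\sum_{j<N}\lambda_{ij}\le128\eta\|w^0\|^2$ and $\|z\|\le16\eta\|w^0\|$.

For small $\eta$ this maximizer lies in $G$. It is therefore a local maximizer of the concave function $\widehat S(x,\cdot)$, so it corresponds to $y^*(x)$.

We have $|P|\le CT$ and $\widetilde\Gamma\ge0$ everywhere, and $\widetilde\Gamma(\pi^0,0)\le C$. Hence $|\max\widetilde S|\le CT$. The functions $\ell$ and $J$ are nonnegative on $\mathcal X$ and vanish at $x_0$, which gives the last claim. ∎

**Lemma 8.** For a suitable $\mu=C(K+1)$, the residual is at least $c$ at every point of $\mathcal X$ other than $Xe_{\theta_T}$.

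**Proof.** Let $x=X\pi$ with $\pi\ne e_{\theta_T}$. Choose a vertex $u$ in the support of $\pi$ that is farthest from $\theta_T$. Let $u'$ be its neighbor in the direction of $\theta_T$, and put $\xi=e_{u'}-e_u$.

The direction $X\xi$ is feasible at $x$ and has norm at most $C$ by (13). It therefore suffices to show that $\langle\nabla g(x),X\xi\rangle\le-\eta$.

The tree path from $u$ to any other support vertex passes through $u'$. By (14), $\langle\nabla J(x),X\xi\rangle=-2(1-\pi_u-\pi_{u'})$. Lemma 1 and (16) now give
$$\langle\nabla g(x),X\xi\rangle=\eta\Big(\tfrac32(|u'|-|u|)-\partial_\xi(4P+\Gamma)\Big)-2\mu(1-\pi_u-\pi_{u'}).\tag{17}$$
Here $\partial_\xi$ is the derivative at $y^*(x)$ in the direction $(\Pi_k\xi)_k$ of $w$, with $z$ fixed.

By (9) and (11), the large bracket is at most $C(K+1)$. Take $\mu\ge1$ equal to this bound. If $1-\pi_u-\pi_{u'}\ge\eta$, then (17) is at most $-\eta$.

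Otherwise write $\{u,u'\}=\{v^-,v\}$ and $\tau=\pi_v$. Then $\|\pi-\pi_\tau\|_1\le2\eta$. By Lemma 7, Lemma 5(ii) applies with $\beta=\mathcal O(\eta)$. Let primes denote derivatives corresponding to the downward direction $e_v-e_{v^-}$. We have $\Gamma'=\sum\lambda_{ij}A_{ij}'$, and the terms with $j<N$ contribute $\mathcal O(\eta)$. Consider the three cases of Lemma 5(ii).

(a) Let $v=\theta_{i+1}$. The derivatives of $A_{i-1,N}$, $A_{iN}$ and $A_{i+1,N}$, where these exist, are $-15$, $-1$ and $16$. The other arguments with $j=N$ have derivative $0$. Since
$$A_{iN}-A_{i-1,N}=1+14\tau+\mathcal O(\eta)>\tfrac14,$$
we have $\lambda_{i-1,N}=0$. Thus $4P'+\Gamma'\ge3-\mathcal O(\eta)$.

(b) Let $v^-=\theta_i$, with $v$ off the path and $\tau\le\frac45$. Then $A_{iN}\ge\frac65-\mathcal O(\eta)$. Since $z\le0$, the argument $A_0$ and all affine arguments not containing $t_i$ are nonpositive. All the weight therefore lies on affine arguments containing $t_i$, and $\Gamma'\le-15$. Thus $4P'+\Gamma'\le0$.

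(c) In the remaining cases every $A_{ij}'\le0$, so $4P'+\Gamma'\le\mathcal O(\eta)$.

The direction $\xi$ points down in case (a) and up in cases (b) and (c). In each case the large bracket in (17) is at most $-\frac32+\mathcal O(\eta)\le-1$. The last term of (17) is nonpositive. ∎

It remains to show that the labels must be learned in order. Define $F^{(i,j)}$ from $F$ by three changes:

- replace $m$ by $\min\{m,i\}$;
- keep only the terms with index at most $i$ in the last sum of (10);
- delete from $\Gamma$ all arguments $A_{i'j'}$ with $(i',j')>(i,j)$.

This function depends only on the labels up to $\omega_{ij}$. It is concave in $y$, by the same proof as in Lemma 6.

**Lemma 9.** There is a number $B$, depending on $K$ and $N$ but not on $W$, with the following property. Fix the labels before $\omega_{ij}$ and a point $(x,y)$ with $x\in\mathcal X$. Each of the following holds with probability at least $1-B/W$:

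1. $F=F^{(i,j)}$ in a neighborhood of $(x,y)$.
2. Exact maximization at $x$ gives the same answer for $F$ and for $F^{(i,N)}$.

**Proof.** The vertex $\theta_{i+1}$ is uniform among the children of $\theta_i$. Let $V'$ be its subtree. The changes in $P$ affect only terms with a factor $\Lambda_v$, $v\in V'$.

*Part 1.* The blocks with $\|w^k\|\le4$ contain at most $400(K+1)$ coordinates that are at least $\frac15$. With probability at least $1-400(K+1)/W$, none of these belongs to $V'$. Then $P$ is locally unchanged.

If $\|(w^0,z)\|\ge4$, then $A_0$ exceeds all other arguments by at least $1$, and $\Gamma$ is locally unchanged.

Otherwise put $\beta=\eta/(8N^{3/2})$. At most $16/\beta^2$ coordinates of $(w^0,z)$ exceed $\beta$ in absolute value. Each is selected by $\omega_{ij}$ or a later label with probability at most $1/W$. If none is selected, then
$$A_{ij}-A_{ij'}\ge\frac1N-\frac2{8N}>\frac1{4N}\quad(j'>j),\qquad A_0-A_{i'j'}\ge1-\frac2{8N}>\frac1{4N}\quad(i'>i).$$
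By Lemma 3 all later arguments can be deleted.

*Part 2.* Let $x=X\pi$. With probability at least $1-1/(\eta W)$, the mass of $\pi$ on $V'$ is at most $\eta$. The same then holds for every $\Pi_k\pi$.

By Lemma 7, at $y^*(x)$ we have $w_v^k=\mathcal O(\eta)$ for $v\in V'$, and $A_{i'j'}\le-1+\mathcal O(\eta)$ for $i'>i$. Hence $F=F^{(i,N)}$ near $(x,y^*(x))$. By concavity, $y^*(x)$ is also the unique maximizer of $F^{(i,N)}(x,\cdot)-h$, with the same value. ∎

### The Lower Bound

**Theorem 1.** Let $p\ge1$, $\nu\in(0,1]$, $s=p+\nu$ and $q\ge\max\{2,s\}$, and let $\delta,\kappa$ be given by (7). There are $c,C>0$, depending only on $p,\nu,q$, such that the following holds whenever
$$\Delta\ge C\delta,\qquad L_{yy}\ge C\sigma^{s/q}\Delta^{1-s/q}.\tag{18}$$
Suppose that a randomized method makes at most $n_1$ dual calls and at most $n_2$ exact maximizations, where
$$n_1\kappa^{-\frac2{3s-2}}+n_2\le c\,\frac\Delta\delta.\tag{19}$$
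Then on some problem in $\mathcal P$, with probability at least $\frac23$, its output is farther than $c\delta/\varepsilon$ from every $\varepsilon$-stationary point. This remains true if dual calls return derivatives of all orders.

In this problem $\mathcal X$ is a simplex, $r=0$ on $\mathcal X$, and $F$ is infinitely differentiable and quadratic in $x$, with
$$\operatorname{diam}\mathcal X=\mathcal O\Big(\frac{\sigma^{\nu/q}\Delta^{1-\nu/q}}{L_{xy}}\Big),\qquad\|\nabla_x^2F\|=\mathcal O\Big(\frac{\varepsilon^2}\delta\log\frac\Delta\delta\Big).$$

**Proof.** First consider the normalized problem. Fix the random seed of the method, and treat the given point $y^*(x_0)$ as one more exact maximization. Suppose that
$$n_1+N(n_2+1)<TN.\tag{20}$$

We simulate the method while exposing the labels in order. Let $\omega_{ij}$ be the first unexposed label. For a dual call, expose $\omega_{ij}$ and answer with $F^{(i,j)}$. For an exact maximization, expose the labels through $\omega_{iN}$ and answer with $F^{(i,N)}$.

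Each simulated query is determined by the exposed labels, and the others remain independent and uniform. By Lemma 9 and a union bound, the simulated and true runs differ with probability at most $TNB/W$.

By (20), the last label is never exposed. Distinct vertices of $\mathcal X$ are at least $\sqrt2$ apart. So the simulated output is within distance $\frac12$ of $Xe_{\theta_T}$ with probability at most $1/W$.

Choose $W\ge3(TNB+1)$. Averaging over the seed and the labels, we find fixed labels for which the true output is farther than $\frac12$ from $Xe_{\theta_T}$ with probability at least $\frac23$.

We now rescale. By Lemmas 4 and 6–8, there is a constant $C_*$ such that the normalized problem has these properties:

- (4), (5) and (6) hold with constants $1/C_*$, $C_*$ and $C_*(N^{(3s-2)/2}+T^{1-s/q})$;
- the initial gap is at most $C_*T$;
- the residual exceeds $1/C_*$ except at $Xe_{\theta_T}$.

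Put
$$b'=C_*^{2/\nu}b,\qquad\delta'=C_*\sigma(b')^q,\qquad a'=\frac{\delta'}{C_*\varepsilon}.$$
Replace $F$, $h$ and $\mathcal X$ by $\delta'F(x/a',y/b')$, $\delta'h(y/b')$ and $a'\mathcal X$. Then (4) and (5) hold with $\sigma$ and $L_{xy}$. The only $\varepsilon$-stationary point is $a'Xe_{\theta_T}$.

Let $T$ be the largest power of two with $C_*\delta'T\le\Delta$. Let $N$ be the largest integer with
$$C_*\delta'(b')^{-s}N^{(3s-2)/2}\le L_{yy}/2.$$
For a large enough constant in (18), we have $T\ge4$ and
$$C_*\delta'(b')^{-s}T^{1-s/q}=C_*(C_*\sigma)^{s/q}(\delta'T)^{1-s/q}\le L_{yy}/2.$$
Thus $N\ge1$ and the problem belongs to $\mathcal P$.

Since $T=\Theta(\Delta/\delta)$ and $N=\Theta(\kappa^{2/(3s-2)})$, condition (19) implies (20) for small $c$. Also $a'=\Theta(\delta/\varepsilon)$. The final estimates follow from (13) and Lemma 6. ∎

**Remark 2.** The number $W$ can be taken polynomial in $T$ and $N$. The dimension of the hard problem is then $\exp\big(\mathcal O(T\log(TN))\big)$.

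### The Matching Approach

We keep the nested structure of [1]. The outer gradient step is replaced by a search in a ball on which one dual point stays accurate. Each inner problem starts from the previous dual point.

**Algorithm 1.** Start from $x_0$ and $y_0=y^*(x_0)$. Put
$$\rho=\frac12\Big(\frac\varepsilon{4L_{xy}}\Big)^{1/\nu},\qquad a=\frac{\sigma\rho^{q-\nu}}{qL_{xy}}.$$
For $k=0,1,\dots$:

1. Find $x_{k+1}\in\mathcal X$ with $\|x_{k+1}-x_k\|\le a$ that satisfies one of the conditions
$$\operatorname{dist}\big(0,\nabla_xF(x_{k+1},y_k)+\partial r(x_{k+1})\big)\le\varepsilon/2,\tag{21}$$
$$F(x_{k+1},y_k)+r(x_{k+1})\le F(x_k,y_k)+r(x_k)-\varepsilon a/2.\tag{22}$$
2. If (21) holds, return $x_{k+1}$.
3. Starting from $y_k$, find $y_{k+1}$ with $g(x_{k+1})-\widehat S(x_{k+1},y_{k+1})\le\sigma\rho^q/q$.

Step 1 needs no queries, since $\nabla_xF$ determines $F(\cdot,y_k)$ up to a constant. To see that it is possible, minimize $F(x,y_k)+r(x)+\frac\varepsilon2\|x-x_k\|$ over $\|x-x_k\|\le a$. A minimizer on the sphere satisfies (22), and one inside the ball satisfies (21).

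**Theorem 2.** On every problem in $\mathcal P$, Algorithm 1 returns an $\varepsilon$-stationary point after $\mathcal O(\Delta/\delta)$ executions of Step 3. Each execution takes either one exact maximization or $\mathcal O(1+\kappa^{2/(3s-2)})$ dual calls.

**Proof.** Step 3 and (4) give $\|y_k-y^*(x_k)\|\le\rho$. Let $x\in\mathcal X$ and $\|x-x_k\|\le a$. By Lemma 1, $\|y^*(x)-y_k\|\le2\rho$, so
$$\|\nabla g(x)-\nabla_xF(x,y_k)\|\le L_{xy}(2\rho)^\nu=\varepsilon/4.$$
Hence (21) implies that $x_{k+1}$ is $\varepsilon$-stationary.

If (22) holds, integration along $[x_k,x_{k+1}]$ shows that $g+r$ decreases by at least
$$\varepsilon a/4=2^\nu\sigma\rho^q/q\ge c\delta.$$
This can happen only $\mathcal O(\Delta/\delta)$ times. For Step 3, apply Lemma 2 with $\phi=-F(x_{k+1},\cdot)$, $R=2\rho$ and $\beta=\sigma\rho^q/q$. ∎

Condition (18) implies $\kappa\ge1$, so the two theorems match.

**Corollary.** Under (18), consider methods of Definition 3 that find an $\varepsilon$-stationary point with probability at least $\frac12$ on every problem in $\mathcal P$. If only exact maximizations are available, the optimal number of queries is
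$$\Theta\left(\frac{L_{xy}^{q/\nu}\Delta}{\sigma\varepsilon^{q/\nu}}\right).$$
If only dual calls are available, it is
$$\Theta\left(\frac{L_{xy}^{q/\nu}\Delta}{\sigma\varepsilon^{q/\nu}}\left[\frac{L_{yy}}\sigma\Big(\frac{L_{xy}}\varepsilon\Big)^{\frac{q-p-\nu}{\nu}}\right]^{\frac2{3(p+\nu)-2}}\right).$$

## 4. Conclusions

For $q\ge\max\{2,p+\nu\}$ and under (18), we determined the dimension-free dual complexity of problem (3) when primal gradients are free, the first inner solution is given, and the smoothness constants in $x$ are unrestricted. In this setting the exponent $q/\nu$ of [1] is optimal, and the outer and inner costs multiply. Randomization and derivatives of order above $p$ do not change the answer.

Three questions are not settled here: the case $q<p+\nu$, the full dependence on a prescribed $L_{xx}$, and whether the lower bound holds in polynomial dimension.

## References

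1. M. Alkousa, A. Gasnikov, P. Dvurechensky, A. Sadiev, L. Razouk. An approach for non-convex uniformly concave structured saddle point problem. arXiv preprint, February 2022.
2. S. Zhang, J. Yang, C. Guzmán, N. Kiyavash, N. He. The complexity of nonconvex-strongly-concave minimax optimization. UAI, 2021. arXiv:2103.15888.
3. H. Li, Y. Tian, J. Zhang, A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. NeurIPS, 2021.
4. F. Zhang et al. Matching full-Hessian oracle complexity for nonconvex–strongly-concave minimax optimization. arXiv:2610.16771, 2026.
5. S. Pan, T. Zheng, J. Li. Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization. arXiv:2609.14235, 2026.
6. Q. Wu, Z. Gu, J. Yang. Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233, 2026.
7. C. Song, Y. Jiang, Y. Ma. Unified acceleration of high-order algorithms under general Hölder continuity. SIAM J. Optim., 31, 2021.
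8. C. S. Bai, B. Bullins. Tight lower bounds under asymmetric high-order Hölder smoothness and uniform convexity. ICLR, 2025. arXiv:2409.10773.
9. C. S. Bai. Tight lower bounds under matched high-order Hölder smoothness and uniform convexity. arXiv:2611.05527, 2026.
10. S. Vavasis. Black-box complexity of local minimization. SIAM J. Optim., 3, 1993.
11. S. Bubeck, D. Mikulincer. How to trap a gradient flow. COLT, 2020. arXiv:2001.02968.
12. H. Whitney. A function not constant on a connected set of critical points. Duke Math. J., 1, 1935.
13. P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. Bull. Soc. Math. France, 111, 1983.
14. C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. J. Complexity, 31, 2015.
15. Yu. Nesterov. Universal gradient methods for convex optimization problems. Math. Program., 152, 2015.
16. Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford. Optimal and adaptive Monteiro-Svaiter acceleration. NeurIPS, 2022. arXiv:2205.15371.
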